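# The Parallel Complexity of High-Precision Robust and Partial Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Raghvendra, Shirzadian and Yao compute $\lambda$-robust and $\alpha$-partial semi-discrete optimal transport (OT) to $L$ bits by running about $L$ cost scales one after another. We ask how far parallelism can shorten this sequence. We take the source uniform on $[0,1]^d$, the cost squared Euclidean, and sites of mass at least $1/W$ on a grid of spacing $1/W$. The cost of complete OT then has polynomial-size circuits of depth $\mathrm{polylog}(WL)$. For every fixed $\lambda\in(0,d)$ or $\alpha\in(0,1)$ we prove two lower bounds on computing the optimal cost.

First, for $d\ge2$ and $W=L^{O(1)}$, polynomial-size arithmetic circuits with comparisons need depth $\Omega(\sqrt L)$. In this model, the bound separates robust from complete OT unconditionally. Second, for $d=3$, computing $O(T\log S)$ bits suffices to evaluate any Boolean circuit of size $S$ and depth $T$. Hence polynomial size and depth $L^{1-\delta}W^{o(1)}$ are impossible together unless all circuits admit the same speedup. Given an integration oracle, we attain depth $L\cdot\mathrm{polylog}(WL)$.

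## 1 Introduction

Let $\mu$ be the uniform distribution on $Q=[0,1]^d$, where $d\ge2$ is a constant, and let $\nu$ be a distribution on a set $B\subset Q$ of $n$ sites. A partial transport plan has marginals at most $\mu$ and $\nu$, and pays $\|a-b\|^2$ per unit of mass moved from $a$ to $b$. The *$\alpha$-partial* problem asks for the cheapest plan of mass $\alpha$. The *$\lambda$-robust* problem allows any mass and charges $\lambda$ per unit left behind. For $\alpha=1$ or $\lambda\ge d$, the optimal cost is that of *complete* OT.

Agarwal et al. [1] solve both problems to additive error $2^{-L}$ in $n^{O(d)}L$ time by cost scaling. They use an oracle for the mass of simple regions. Their bound has the same form as the earlier bounds for complete OT [2, 3]. We show that the problems nevertheless differ in how much of this work must be sequential.

**Setting.** An instance is *$W$-regular*, for an integer $W\ge2$, if $B\subset(W^{-1}\mathbb Z)^d$ and all masses are at least $1/W$. The task is to compute the optimal cost within $2^{-L}$. We use nonuniform circuits of fan-in two, whose size includes their inputs.

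- *Arithmetic circuits* have real inputs and constants, the gates $+,-,\times,\div$, and sign tests. They have no floor or oracle gates. This is the circuit form of Mulmuley's model without bit operations [14].
- *Boolean circuits* receive their inputs rounded to $O(L+\log W)$ bits. This is harmless because the optimal cost is Lipschitz in the masses and the parameter.

**Theorem 1.1.** *Fix $d\ge2$ and either $\lambda\in(0,d)$ or $\alpha\in(0,1)$. For every large $L$ there are $W=L^{O(1)}$ and a site set with the following property. If an arithmetic circuit of size $P$ and depth $\Delta$ computes the optimal cost within $2^{-L}$ for all $W$-regular instances on these sites, then*
$$\Delta(\Delta+\log P)=\Omega(L).$$
*This holds even if the masses are rationals with $O(L)$ bits.*

**Theorem 1.2.** *Fix $d=3$ and either $\lambda\in(0,3)$ or $\alpha\in(0,1)$. Evaluating a Boolean circuit of size $S$ and depth $T\ge1$ reduces in NC to computing the optimal costs of two $S^{O(1)}$-regular instances with $L=O(T\log S)$.*

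In particular, both problems are P-hard under such reductions. More precisely, suppose either has polynomial-size Boolean circuits of depth $L^{1-\delta}W^{o(1)}$ for some $\delta\in(0,1)$. Then every circuit of size $S$ and depth $T$ has an equivalent one of size $S^{O(1)}$ and depth $T^{1-\delta}S^{o(1)}$. No such speedup is known, and time-lock puzzles [16] rely on there being none.

**Theorem 1.3.** *On $W$-regular instances, the optimal cost can be computed within $2^{-L}$ by circuits of size $(WL)^{O(1)}$ and the following depths.*

*(a) Complete OT has arithmetic circuits, and Boolean circuits, of depth $\log^{O(1)}(WL)$.*

*(b) Let $\lambda\ge1/W$ or $\alpha\in[1/W,1-1/W]$. Allow oracle gates that integrate a quadratic polynomial over the intersection of a simplex and a ball, to $O(L+\log W)$ bits. Then robust and partial OT have Boolean circuits of depth $L\log^{O(1)}(WL)$.*

The lower bounds are obtained in three steps.

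1. **Linearize the diagram.** Optimal weights are capped at $\lambda$. When all weights are close to the cap, each site acts as a unit $x\mapsto[x]_+=\max(x,0)$, coupled to its Voronoi neighbors (Section 3).
2. **Extract digits in the plane.** The couplings are nonnegative and cannot cross. By storing a number as a point of a parabola, we can still extract $T$ of its digits in $O(T)$ layers (Section 4).
3. **Control the feedback.** The couplings are symmetric, so later layers disturb earlier ones. Damping this disturbance until it is negligible would cost about $T^2$ bits. In the plane we instead absorb it into the input (Section 4.3). In three dimensions we cancel it exactly (Section 5).

### 1.1 Comparison with prior work

Taşkesen et al. [17] show that semi-discrete OT is #P-hard when the dimension is part of the input. We know of no earlier parallel lower bound in fixed dimension.

The closest results concern general networks. Maximum flow is P-complete [9], and we borrow the use of geometrically decreasing signals from that proof. Mulmuley [14] proves polynomial depth bounds for flows by counting sign patterns over a family with few parameters, and Section 4.4 uses his method. These constructions choose the graph and its capacities freely. Here the source is uniform, the geometry determines the graph, and complete OT on the same instances has polylogarithmic depth. Theorem 1.2 is in the spirit of Condon's strict P-completeness [7].

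The Jacobian formula and the isoperimetric argument of Section 2 come from work on Newton's method [11, 12]. Theorem 1.3(a) combines that method with known parallel algorithms, and we include it to establish the separation. Iterating a small piecewise linear network to obtain exponentially many behaviors is familiar from [18], where negative weights are available. Section 4.3 is a shadowing argument in the sense of [6]. Montealegre and Ríos-Wilson [13] overcome planarity in another monotone system by using arrival times, which a static optimization problem does not have.

## 2 Restricted Laguerre Diagrams

For weights $y\in\mathbb R^B$, let $\psi_y(a)=\max\{0,\max_b(y_b-\|a-b\|^2)\}$. The *restricted cell* of $b$ is the set of $a\in Q$ with $\psi_y(a)=y_b-\|a-b\|^2$. Let $V_b(y)$ be its volume. The function
$$D(y)=\sum_b y_b\nu_b-\int_Q\psi_y$$
is concave, with gradient $\nu-V(y)$. Call $y\ge0$ *valid* if $V_b(y)\le\nu_b$ for all $b$, with equality whenever $y_b<\max y$.

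We use the following facts from [1, Lemmas 2.1 and 2.2, and their proofs].

- The $\lambda$-robust cost is the maximum of $D(y)$ over $y\le\lambda$. Valid weights with $\max y=\lambda$ exist, and all such weights attain it.
- The $\alpha$-partial cost is the maximum of $D(y)-(1-\alpha)\max y$. Valid weights with $\sum_bV_b(y)=\alpha$ exist, and all such weights attain it.

Let $w_{bb'}$ be the area of the face shared by the cells of $b$ and $b'$, divided by $2\|b-b'\|$. Let $w_{b0}$ be the area of the spherical face of $b$, divided by $2\sqrt{y_b}$. We call these numbers *conductances*. Define the symmetric matrix $H(y)$ by
$$z^\top H(y)z=\sum_{\{b,b'\}}w_{bb'}(z_b-z_{b'})^2+\sum_bw_{b0}z_b^2.\tag{1}$$

**Lemma 2.1.** *There is a constant $C=C(d)$ with the following property. Let $B\subset(W^{-1}\mathbb Z)^d\cap Q$, and let $y^\circ\in[0,5d]^B$ satisfy $V_b(y^\circ)\ge1/W$ for all $b$. On the neighborhood $\|y-y^\circ\|_\infty\le W^{-C}$:*

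*(S1) $V$ has Jacobian $H$, with $\|H(y)\|\le W^C$ and $\|H(y)-H(y')\|\le W^C\|y-y'\|^{1/2}$.*

*(S2) If $U\subseteq B$ and $\sum_{b\in U}V_b(y^\circ)\le1-1/W$, then the principal submatrix $H_U(y)$ satisfies $H_U(y)\succeq W^{-C}I$.*

*Proof.* Note that $n\le W$. Each cell is cut out by a ball and at most $n+2d$ hyperplanes. The hyperplanes have integer normals of length $O(W)$, and move by $O(W\delta)$ when $y$ changes by $\delta$. Thus $V$ is $W^{O(1)}$-Lipschitz, and we may assume $\|V(y)-V(y^\circ)\|_1\le1/(2W)$. In particular, all radii are at least $W^{-O(1)}$.

No two hyperplanes of a cell coincide anywhere in the neighborhood. If two bisectors coincided, the three sites would be collinear and the middle one would have a cell of volume zero. If a bisector contained a facet of $Q$, one of its two cells would have volume zero. Therefore parallel hyperplanes keep their order, and the derivative of a volume with respect to the displacement of a face is the area of that face. This gives the Jacobian (1).

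Translate a flat face into a fixed hyperplane, or rescale a spherical face onto the unit sphere. Nonparallel hyperplanes make angles at least $W^{-O(1)}$. So when $y$ changes by $\delta$, the face changes only within $O(n)$ sets of three kinds:

- slabs of width $W^{O(1)}\delta$;
- annuli whose squared radii differ by $W^{O(1)}\delta$;
- spherical zones of height $W^{O(1)}\delta$.

Each contributes area at most $W^{O(1)}\sqrt\delta$. This proves (S1).

For (S2), take a nonempty $U'\subseteq U$. The union of its cells has volume in $[1/(2W),1-1/(2W)]$. By the relative isoperimetric inequality for the cube, its boundary inside $Q$ has area $\Omega(1/W)$. Hence some conductance from $U'$ to $(B\setminus U')\cup\{0\}$ is at least $W^{-O(1)}$. It follows that every site of $U$ is joined to $(B\setminus U)\cup\{0\}$ by a path of such conductances. For $z$ supported on $U$, apply Cauchy–Schwarz to (1) along the path that starts at a largest coordinate of $|z|$. ∎

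## 3 From Obstacle Problems to Robust Transport

A *layout of size $W$* consists of a set $B\subseteq\{0,\dots,W\}^d$ containing $(W,\dots,W)$, and a set $U\subset B$ of *live* sites whose ordinary Voronoi cells lie in $[0,W]^d$. The other sites are *dead*. Let $G$ be the principal submatrix on $U$ of the matrix (1) for the ordinary Voronoi diagram, with all $w_{b0}=0$. It is rational and positive definite.

For $f\in\mathbb R^U$, the *obstacle solution* $z(f)$ maximizes $q(z)=f^\top z-\frac12z^\top Gz$ over $z\ge0$. It is the unique vector with
$$z\ge0,\qquad Gz\ge f,\qquad (Gz)_b=f_b\ \text{ whenever } z_b>0.\tag{2}$$
Multiplying $f$ by a positive number multiplies $z(f)$ by the same number.

**Lemma 3.1.** *Fix $\lambda\in(0,d)$ or $\alpha\in(0,1)$. Every layout of size $W$ has a scaled copy in $Q$ with the following property. For each $v\in U$ and rational $\zeta\in(0,1)$, there are $\varepsilon\ge(\zeta/W)^{O(1)}$ and mass vectors $\nu(f),\nu'(f)$, affine in $f$, such that for all $f\in[-1,1]^U$ both instances are $W^{O(1)}$-regular and*
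$$\mathrm{OPT}(\nu)-\mathrm{OPT}(\nu')\ \begin{cases}\le\varepsilon&\text{if } z_v(f)=0,\\ \ge9\varepsilon&\text{if } z_v(f)\ge\zeta.\end{cases}$$
*The number $\varepsilon$ and the coefficients of $\nu,\nu'$ are rational and computable in NC.*

*Proof.* Scale by $h=1/(\kappa W)$, where $\kappa$ is a large integer constant. The Voronoi cell of the dead site $b^*=(1/\kappa,\dots,1/\kappa)$ contains $[1/\kappa,1]^d$. In the partial problem, define $\lambda$ so that the balls of radius $\sqrt\lambda$ around the sites cover volume $\alpha$ of $Q$.

For $\kappa$ large and some rational constant $\gamma>0$, we have:

(i) $\lambda\ge2d/\kappa^2$;

(ii) the balls leave volume at least $3\gamma$ of $[1/\kappa,1]^d$ uncovered.

For fixed $\lambda$, (i) is immediate and (ii) follows from $d(1-1/\kappa)^2>\lambda$. For fixed $\alpha$, the failure of (i) would give $\alpha=O(\kappa^{-d})$, and the volume in (ii) is at least $1-\alpha-d/\kappa$.

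**Masses.** Let $A_b$ be the volume of the Voronoi cell of $b$ in $Q$. Let $\eta=h^{d-2}$ and $\sigma=(\zeta/W)^{C'}$, for a large constant $C'$. Put
$$\nu_b=A_b-\sigma\eta f_b\quad(b\in U),\qquad \nu_b=A_b+\gamma/n\quad(b\notin U,\ b\ne b^*).$$
Give the remaining mass, which is at least $A_{b^*}-2\gamma$, to $b^*$. At the weights $\lambda\mathbf 1$, each restricted cell contains all points of $Q$ within $h/2$ of its site. So the instance is $W^{O(1)}$-regular, and Lemma 2.1 applies at $\lambda\mathbf 1$ with $W^{O(1)}$ in place of $W$.

**Expansion of the dual.** By (i), the live Voronoi cells lie strictly inside their balls. Hence $H_U(\lambda\mathbf 1)=\eta G$, and $G\succeq W^{-O(1)}I$ by (S2). Choose $Z=W^{O(1)}$ so that $q(z)\le-1$ whenever $\|z\|_\infty\ge Z$. For $z\in[0,Z]^U$, extended by zero, (S1) gives
$$D(\lambda\mathbf 1-\sigma z)=D(\lambda\mathbf 1)+\sigma^2\eta\, q(z)\pm W^{O(1)}\sigma^{5/2}.\tag{3}$$
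Let $\hat z$ maximize the left side over $[0,Z]^U$, and put $y=\lambda\mathbf 1-\sigma\hat z$. Comparing with $z=0$ in (3) shows that no coordinate of $\hat z$ equals $Z$. So every live site satisfies $V_b(y)\le\nu_b$, with equality if $y_b<\lambda$.

A dead site has weight $\lambda$, and its volume has changed by at most $W^{O(1)}\sigma\le\gamma/n$. It therefore also satisfies $V_b(y)\le\nu_b$, where for $b^*$ we use (ii). Thus $y$ is valid and $\max y=\lambda$.

The covered set is the same as at $\lambda\mathbf 1$. Indeed, no weight has increased, the dead weights are unchanged, and the live Voronoi cells are still inside their balls. So $y$ is optimal in either problem, and
$$\mathrm{OPT}(\nu)=C_0+\sigma^2\eta\max_{z\ge0}q(z)\pm W^{O(1)}\sigma^{5/2},$$
where $C_0$ does not depend on $f$ or $U$.

**The second instance.** Define $\nu'$ in the same way with $v$ dead. This adds the constraint $z_v=0$ to the maximum. If $z_v(f)=0$, the maximum is unchanged. If $z_v(f)\ge\zeta$, it drops by at least $W^{-O(1)}\zeta^2$, by strong concavity. For $C'$ large, the resulting drop in cost is at least twenty times each error term. Take $\varepsilon$ to be one tenth of this lower bound on the drop. Finally, Voronoi cells in fixed dimension are computable in NC by exhaustive enumeration. ∎

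## 4 An Unconditional Depth Lower Bound

We construct a planar obstacle problem in which two real parameters control $T$ coordinates independently.

### 4.1 Extracting one digit

A *row program* acts on a two-way infinite row of nonnegative registers $r_k$. Each step has a direction $\pm$ and performs, for all $k$ at once,
$$r_k\leftarrow[p_kr_k+q_kr_{k\pm1}+\theta_k]_+,\qquad p_k,q_k\ge0.$$

Let $F_u(s)=1-(s-u)^2$. If $u=(1-\beta)u'+\beta u''$, then
$$F_u=(1-\beta)F_{u'}+\beta F_{u''}+\beta(1-\beta)(u'-u'')^2.\tag{4}$$

Group the registers into blocks $(A,X,Y,Z)$ of alternating types $e=0,1$. The row *stores* $(s,w)$ if each block of type $e$ has $A=F_e(s)+w$ and $X=Y=Z=0$. Since $F_1(s)-F_0(s)=2s-1$, the map from $(s,w)$ to the two stored values is a diffeomorphism of $\mathbb R^2$.

In one *stage*, every block does the following.

1. Copy the next block's $A$ into $Z$. Move its own $A$ through $X$ into $Y$, and clear $A$. Now $Y=F_e(s)+w$ and $Z=F_{1-e}(s)+w$.
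2. Process the two points $u=(c+e)/8$, for $c\in\{1,6\}$, in order of increasing distance from $e$. For each, combine $Y$ and $Z$ by (4) to obtain $Y=F_u(s)+w$. Then set $X\leftarrow[64Y-63]_+$ and $A\leftarrow A+X$.
3. Clear $X$, $Y$ and $Z$.

The order in step 2 ensures $\beta\in[0,1]$. So a stage is a periodic row program of constant length with rational coefficients. We call the computation of $X$ for $c=6$ in a block of type $0$ a *flag*.

**Lemma 4.1.** *Let $c\in\{1,6\}$. Suppose $s$ and $8s-c$ lie in $[1/8,7/8]$, and $|w|\le2^{-9}$. Then a stage changes the stored pair $(s,w)$ to $\Psi_c(s,w)=(8s-c,64w)$. The argument of $[\cdot]_+$ at a flag exceeds $1/10$ if $c=6$, and is below $-14$ if $c=1$.*

*Proof.* The values $F_u(s)+w$ with $u\in[0,1]$ are positive, so $Y$ is never truncated. For $u=(c'+e)/8$ we have $64Y-63=F_e(8s-c')+64w$. If $c'=c$, this is at least $15/64-1/8>1/10$. Otherwise $|8s-c'-e|\ge4$, and it is below $-14$. ∎

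### 4.2 Embedding in the lattice

**Unit coefficients.** We first arrange that $p_k,q_k\in\{0,1\}$. Multiply the coefficients of each step by a common denominator, and rescale the thresholds to match. This only multiplies all register values by a known factor.

Replace each register by three cells, with its value in the middle one. A step in direction $+$ is simulated as follows. Copy the value to both outer cells and clear the middle. Overwrite the right cell with the next register's left cell. Add the left cell to the middle $p_k$ times, and the right cell $q_k$ times. Finally, add the threshold, truncate, and clear the outer cells. Direction $-$ is symmetric. A stage still has constant length, and it now multiplies the scale of the row by an integer constant $\Lambda$.

**Placement.** Run $T$ stages. After $j$ steps, of which $o_j$ have direction $+$, place cell $k$ at the point $2(k+o_j,\ j-k-o_j)$. The two cells that it reads lie at offsets $(-2,0)$ and $(0,-2)$. For each coefficient equal to $1$, include the midpoint as a node with threshold $0$. At the boundaries between stages, including the first and last, keep only the nodes that hold the values $A$, since the others are always zero.

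We obtain a set $\mathcal S\subset\mathbb Z^2$ whose levels $|v|=v_1+v_2$ range from $0$ to $O(T)$. It has constant period in the direction $(1,-1)$. With $x=0$ outside $\mathcal S$, the program reads
$$x_v=[\theta_v+x_{v-e_1}+x_{v-e_2}]_+.$$
Stage $t$ is a copy of stage $1$ with thresholds multiplied by $\Lambda^{t-1}$. The thresholds at level $0$ alternate between two free parameters, which we call the *loads*.

### 4.3 Symmetric coupling

The matrix $G$ is symmetric, so the system that we can realize is
$$x_v=\big[\theta_v+x_{v-e_1}+x_{v-e_2}+\omega^{-2}(x_{v+e_1}+x_{v+e_2})\big]_+ .\tag{5}$$
Each stage amplifies errors, so the extra term cannot be ignored when $\omega$ is a constant. We show that a change of loads compensates for it.

**Lemma 4.2.** *There is a constant $\omega_0\ge8$ such that the following holds for all $\omega\ge\omega_0$, all $T$, and all $(c_1,\dots,c_T)\in\{1,6\}^T$. For some loads of size $O(1)$, system (5) has a periodic solution in which the argument of $[\cdot]_+$ at the flags of stage $t$ is at least $1/20$ if $c_t=6$, and at most $-1$ if $c_t=1$.*

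*Proof.* Put $s_T=1/2$ and $s_{t-1}=(c_t+s_t)/8$, so that all $s_t\in[1/7,6/7]$. Let $\rho=2^{-9}$, and let $\tau>0$ be a small constant. Fix $p_T=(s_T,0)$. The unknowns are:

- pairs $p_t$ with $\|p_t-(s_t,0)\|_\infty\le\rho$, for $0\le t<T$;
- a periodic function $\xi$ from the nodes of positive level to $[0,\tau]$.

They range over a compact convex set of finite dimension. Each $p_{t-1}$ satisfies the hypotheses of Lemma 4.1 with $c=c_t$, because $1/7-8\rho>1/8$.

For each $t$ separately, run stage $t$ from the row storing $p_{t-1}$ at scale $\Lambda^{t-1}$, with thresholds $\theta_v+\Lambda^t\xi_v$. A stage has constant size per period. So there is a constant $K$ such that the output stores $\Psi_{c_t}(p_{t-1})+E_t$ with $\|E_t\|_\infty\le K\tau$. Likewise, the flag arguments, divided by their scale, change by at most $K\tau$.

Define $x$ by these runs inside the stages, and by the pairs $p_t$ at the boundaries. Its values in stage $t$ are $O(\Lambda^t)$. Now consider the continuous map
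$$p_{t-1}\mapsto\Psi_{c_t}^{-1}(p_t-E_t),\qquad \xi_v\mapsto\omega^{-2}\Lambda^{-t}(x_{v+e_1}+x_{v+e_2})\quad(v\text{ in stage }t).$$
The inverse $\Psi_{c_t}^{-1}$ is $\frac18$-Lipschitz and sends $(s_t,0)$ to $(s_{t-1},0)$. Thus the new $p_{t-1}$ is within $(\rho+K\tau)/8$ of $(s_{t-1},0)$. The new $\xi_v$ is nonnegative and $O(\omega^{-2})$. Choose $\tau\le\rho/K$, and then $\omega_0$ large. The map sends its domain into itself, so by Brouwer's theorem it has a fixed point.

At a fixed point, the output of each stage is the input of the next, and (5) holds at all positive levels. Choose the two loads so that it holds at level $0$. The flag bounds follow from Lemma 4.1, since $K\tau\le\rho$ and all scales are at least $1$. ∎

**Lemma 4.3.** *For every $T$ there are a layout of size $O(T)$ on a full grid, live sites $v_1,\dots,v_T$, a number $\zeta=2^{-O(T)}$, and a two-parameter affine family of vectors $f$ with the following property. For every $I\subseteq\{1,\dots,T\}$, some member $f\in[-1,1]^U$ has $z_{v_t}(f)\ge\zeta$ for $t\in I$ and $z_{v_t}(f)=0$ for $t\notin I$. Its entries are rationals with a common denominator $2^{O(T)}$.*

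*Proof.* Define $m_0=0$, $m_1=1$ and $m_{k+1}=2dm_k-m_{k-1}$. Fix a constant $\ell\ge2$ with $\omega:=2dm_\ell-4m_{\ell-1}\ge\omega_0$. Substituting $z_v=\omega^{-|v|}x_v$ and $g_v=\omega^{1-|v|}\theta_v$ turns (5) into
$$\omega z_v=\Big[g_v+\sum_{u\sim v}z_u\Big]_+,\tag{6}$$
where $u$ ranges over the four lattice neighbors of $v$. We have $\|g\|_\infty\le2^{O(T)}$. In the solutions from Lemma 4.2, the flag arguments have absolute value at least $2^{-O(T)}$.

**Truncation.** Choose one flag $v_t$ in each stage, within distance $O(T)$ of the origin. Delete all nodes farther than $CT$ from the origin. Equation (6) defines a contraction in the maximum norm with factor $4/\omega\le1/2$. So the finite system has a unique solution, and both solutions have norm at most $\|g\|_\infty$.

By induction on $k$, the two solutions differ by at most $2^{-k}\|g\|_\infty$ at nodes whose distance from the deleted set is at least $k$. Rounding the loads to multiples of $2^{-CT}$ changes the solution by a further $O(2^{-CT})$. For $C$ large, each flag argument keeps its sign and at least half its magnitude.

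**Wires.** Translate the remaining nodes into the positive quadrant, away from the axes, and dilate by $\ell$. Call their images *junctions*. Make the junctions live, together with the $\ell-1$ interior grid points of each of the four segments of length $\ell$ leaving a junction. If $d>2$, set the other coordinates to $1$. Let $B$ be a full grid that contains these points in its interior. Then $2G$ has diagonal $2d$, and entry $-1$ for adjacent live sites.

Extend $z$ to the segment from $v$ to $u$ by giving its $k$-th point the value $(m_{\ell-k}z_v+m_kz_u)/m_\ell\ge0$. Then $Gz=0$ at these points. At a junction,
$$(2Gz)_v=\Big(\omega z_v-\sum_{u\sim v}z_u\Big)\Big/m_\ell .$$
So (6) gives (2), with $f=g/(2m_\ell)$ at junctions and $f=0$ elsewhere. Finally, multiply $f$ by a fixed factor $2^{-O(T)}$ to bring it into $[-1,1]^U$. ∎

### 4.4 Putting everything together

*Proof of Theorem 1.1.* Let $T=\lfloor L/C\rfloor$ for a large constant $C$. Apply Lemma 3.1 to each site $v_t$ of Lemma 4.3. The resulting instances share one site set, are $L^{O(1)}$-regular, and have $O(L)$-bit masses. Moreover $\varepsilon\ge2^{-L}$.

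Use $2T$ copies of the given circuit, and compare each difference of costs with $5\varepsilon$. This gives a circuit of size $P'=O(TP)$ and depth $\Delta'=\Delta+O(1)$. It has two real inputs, and its $T$ final tests take all $2^T$ combinations of values.

Fix the outcomes of all tests of depth less than $k$. Each test of depth $k$ then reads the sign of a rational function of the two inputs, of degree at most $2^k$. Any $P'$ bivariate polynomials of degree $O(2^{\Delta'})$ have $O((P'2^{\Delta'})^2)$ sign patterns [15]. Multiplying over all depths gives
$$2^T\le\big(O(P'2^{\Delta'})\big)^{2\Delta'}.$$
Since $P\ge n=\Omega(T)$, the theorem follows. ∎

## 5 Simulating Circuits in Three Dimensions

A wire of $\ell$ grid cells loses $\Theta(\ell)$ bits, which is too much for a general circuit. We use long cells instead. They arise from the classical configuration of sites on two skew lines.

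### 5.1 A crossbar

Let $K=CN$ for a large integer constant $C$, and let $R=10K$. For $0\le i,j\le N$, take

- *row* sites $r_i=(i,0,-K)$,
- *column* sites $c_j=(0,j,K)$,
- *middle* sites $(i,j,0)$.

Add the seven sites $\pm Re_1,\pm Re_2,\pm Re_3$ and $(R,R,R)$.

Let $b$ be a row, column or middle site, so that $\|b\|_1\le2K$. If $a$ lies in its cell, comparison with the axis sites gives $(R-2K)\|a\|_\infty\le R^2/2$. So the cell lies in $[-R,R]^3$. After a translation we have a layout of size $2R$ in which any of these sites may be live.

We use only rows and columns whose indices are multiples of $3$ in $[3,N-3]$. To place a *weak contact* between live sites $r_i$ and $c_j$, make $(i,j,0)$ live. To place a *strong contact*, make $(i,j+1,0)$ live as well. We always put $f=0$ on middle sites.

**Lemma 5.1.** *Eliminate the middle sites from $G$ by a Schur complement, and multiply by $24K^3$. In the resulting matrix $\tilde G$, the entry of a weak contact is within $1/100$ of $-3$, and that of a strong contact is within $1/100$ of $-4$. All other off-diagonal entries vanish, and the diagonal entries lie in $(0,N^{O(1)}]$. A solution of (2) for $(\tilde G,\tilde f)$ extends to one for $(G,\tilde f/(24K^3))$.*

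*Proof.* For $0<i,j<N$, the cell of $(i,j,0)$ lies in the vertical prism over the unit square centered at $(i,j)$. In this prism the nearest row is $r_i$ and the nearest column is $c_j$. Their bisectors with $(i,j,0)$ cut the prism at heights $\mp K/2+O(N^2/K)$. The seven far sites do not affect this truncated prism, which is therefore the cell.

The bottom face has normal $(0,j,K)$ and projects onto a unit square. So its area is $\|(0,j,K)\|/K$ and its conductance is $1/(2K)$. The same holds for the top face. Each side face has conductance $\frac K2(1+O(C^{-2}))$.

The cell of $r_i$ lies in the slab $|a_1-i|\le1/2$, and that of $c_j$ lies in the slab $|a_2-j|\le1/2$. They could meet only in the prism, where the middle cell separates them. Thus live rows and columns interact only through contacts. Distinct contacts are not adjacent.

Up to factors $1+O(C^{-2})$ in each entry, the block of $G$ on a weak contact is $\frac K2(4)$, and on a strong contact it is $\frac K2\begin{pmatrix}4&-1\\-1&4\end{pmatrix}$. The row touches both sites of a strong contact, while the column touches only the first. Up to the same factors, the Schur complement entries are therefore
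$$-\frac1{4K^2}\cdot\frac2K\cdot\frac14=-\frac3{24K^3}\qquad\text{and}\qquad-\frac1{4K^2}\cdot\frac2K\cdot\frac{4+1}{15}=-\frac4{24K^3}.$$
The Schur complement is positive definite, and its diagonal is at most that of $G$, which is $N^{O(1)}$. Finally, the contact blocks have nonnegative inverses. So solving $Gz=0$ at the middle sites gives a nonnegative extension. ∎

### 5.2 Exact cancellation of feedback

*Proof of Theorem 1.2.* By adding a constant input, we may assume that every gate has two distinct predecessors. Let $t(g)\le T$ be the depth of a gate or input $g$. Take $N=O(S)$, and let $A=S^{O(1)}$ be an integer, at least $2$, that bounds the diagonal of $\tilde G$. The *current* received by a site $v$ is $-\sum_{u\ne v}\tilde G_{vu}z_u$.

**Layout.** For each gate or input $g$ and each bit $\xi$, use a row $(g,\xi)$. Consider a gate $g$ with predecessors $g',g''$, and a pair of bits $(\xi',\xi'')$. This entry of the truth table has three *terminals*,
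$$(g',\xi'),\qquad(g'',\xi''),\qquad(g,\,g(\xi',\xi'')).$$
Give the entry three columns. Its $k$-th column has a strong contact with the $k$-th terminal, and weak contacts with the other two.

The $3\times3$ matrix $M$ of these contact strengths is entrywise within $1/100$ of $I+3\mathbf 1\mathbf 1^\top$. The inverse of the latter is $I-\frac3{10}\mathbf 1\mathbf 1^\top$. Hence $M\pi=\mathbf 1$ has a rational solution $\pi\in[0.09,0.11]^3$.

**Nominal values.** Give both rows of $g$ the nominal value $A^{-2t(g)}$. Put $J_g=A^{1-2t(g)}$, and give the three columns of each entry of $g$ the nominal values $J_g\pi$. At these values, the three columns together send exactly the current $J_g$ to each terminal. The feedback from a gate to a predecessor therefore does not depend on which entry is in use.

Define the *nominal current* of a row of $g$ as the sum of $J_{g'}$ over the gates $g'$ that read $g$, plus $J_g$ if $g$ is a gate. The nominal current of a column is the current it receives when all three terminals have their nominal values. Set
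$$\tilde f_v=\tilde G_{vv}\cdot(\text{nominal value of }v)-(\text{nominal current of }v).$$
The one exception is a row $(g,\xi)$ for which $g$ is an input with value $1-\xi$. There we set $\tilde f_v=0$. All these numbers are computable in NC, without evaluating the circuit.

**The solution.** Call a row $(g,\xi)$ *active* if $g$ evaluates to $\xi$. Call a column active if both of its input terminals are active. Its output terminal is then active too. Let $z$ be nominal at active sites and zero elsewhere. We check (2).

- Each gate has exactly one active entry. So every active site receives its nominal current, and $(\tilde Gz)_v=\tilde f_v$.
- An inactive row has no active neighbor, so $(\tilde Gz)_v=0$. If it belongs to an input, then $\tilde f_v=0$. If it belongs to a gate $g$, then $\tilde f_v\le A\cdot A^{-2t(g)}-J_g=0$.
- An inactive column of $g$ has an inactive input terminal, whose depth is less than $t(g)$. So its current falls short of nominal by at least $2A^{2-2t(g)}$. This exceeds $\tilde G_{vv}J_g\pi_k$, and therefore $(\tilde Gz)_v\ge\tilde f_v$.

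By Lemma 5.1, $z$ extends to the obstacle solution. At the row $(\text{output},1)$ it is zero if the circuit rejects, and at least $A^{-2T}$ if the circuit accepts. Scale $f$ by $S^{-O(1)}$ into $[-1,1]^U$, and apply Lemma 3.1 with $\zeta=S^{-O(T)}$. This gives $\log(1/\varepsilon)=O(T\log S)$. ∎

## 6 Parallel Algorithms

In this section we prove Theorem 1.3.

**A cut subroutine.** Consider minimizing, over $z\in\{-M,\dots,M\}^k$, a sum of polynomially many terms $\phi(z_u)$ and $\phi(z_u-z_v)$. Each term has its own convex function $\phi$, whose values are $+\infty$ or integers bounded by $(kM)^{O(1)}$. This problem is a minimum cut problem of polynomial size with polynomially bounded capacities [4], and so lies in randomized NC [10]. After amplifying and fixing the random bits, it has circuits of size $(kM)^{O(1)}$ and depth $\log^{O(1)}(kM)$.

**The three duals.** In each case we maximize a concave function $\Phi$, whose maximum $\Phi^*$ is the optimal cost.

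- *Partial OT.* Here $\Phi=D(y)-(1-\alpha)\lambda$, subject to $y\le\lambda$, with $\lambda$ variable. After each step we reset $\lambda$ to $\max y$, which cannot decrease $\Phi$.
- *Robust OT.* We may assume $\lambda\le d$. Here $\Phi=D(y)$, subject to $y\le\lambda$ and $y_{b_0}=\lambda$. We try every $b_0$ in parallel and return the best value at a feasible final point. It suffices to analyze a correct choice of $b_0$.
- *Complete OT.* Here $\Phi=D(y)$, subject only to $y_{b_0}=3d$ for an arbitrary site $b_0$. Weights whose Laguerre cells have volumes $\nu$ exist [5]. They differ by at most $d$, so their balls contain $Q$.

Let $y^*$ be the valid optimal weights. All their cells have volume at least $W^{-O(1)}$. This is clear if $V_b=\nu_b$. Otherwise $b$ has the largest weight $\lambda$, so its cell contains all points of $Q$ within $\min\{\sqrt\lambda,1/(2W)\}$ of $b$. In the partial problem, $\lambda\ge W^{-O(1)}$ because the balls cover volume $\alpha$, and $\lambda\le d$ because $\alpha<1$.

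Apply (S2) with $U=B$ in the partial problem, and with $U=B\setminus\{b_0\}$ in the other two. Together with concavity, it gives a constant $C_1$ such that, for $\delta\le W^{-C_1}$ and every feasible point,
$$\Phi\ge\Phi^*-W^{-C_1}\delta^2\quad\Longrightarrow\quad\|y-y^*\|_\infty\le\delta/2.\tag{7}$$

**Initialization.** Divide $Q$ into cubes of side $1/M$, and replace each by its center $p$. Round the masses, the parameter and the costs $\|p-b\|^2$ to multiples of $1/M$. Restrict the weights to such multiples in $[0,5d]$. Replace $\int\psi_y$ by the average of new variables $\psi_p$, subject to $\psi_p\ge0$ and $\psi_p-y_b\ge-\|p-b\|^2$.

The cut subroutine solves this problem. In the robust case, we then shift the weights to undo the rounding of $\lambda$. The result is feasible and within $O(n/M)$ of optimal. By (7), for any constant $C_2$ a suitable $M=W^{O(1)}$ gives $\|y-y^*\|_\infty\le W^{-C_2}$.

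**Evaluating the dual.** In fixed dimension, the Laguerre cells can be triangulated in polylogarithmic depth by exhaustive enumeration. One round of oracle calls then gives $V(y)$ and $D(y)$. For complete OT the cells are polytopes, and no oracle is needed. If $\|y-y^*\|_\infty\le\delta\le W^{-C_2}$, then by (S1) finite differences with step $\delta$ give the conductances within $W^{O(1)}\sqrt\delta$. We replace negative estimates by zero.

**Complete OT.** Take a Newton step on the coordinates other than $b_0$, using the estimated Jacobian. By (S1) and (S2), the error drops from $\delta$ to $W^{O(1)}\delta^{3/2}$, which is at most $\delta^{5/4}$ for $C_2$ large. So $O(\log L)$ steps suffice, and each has polylogarithmic depth [8].

An arithmetic circuit performs the initial rounding by $W^{O(1)}$ parallel comparisons, and simulates the Boolean subroutine. A Boolean circuit rounds each iterate to $O(L+\log W)$ bits. Since $\Phi$ is $O(1)$-Lipschitz in the maximum norm, evaluating it at the last iterate proves (a).

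**Robust and partial OT.** Suppose $\|y-y^*\|_\infty\le\delta\le W^{-C_2}$. We halve $\delta$ with one call to the cut subroutine.

Let $\Gamma=W^{O(1)}$ be a Lipschitz constant of $V$ in the maximum norm. If $\nu_b-V_b(y)>\Gamma\delta$, then $V_b(y^*)<\nu_b$, so $b$ is at the cap in $y^*$. For these sites we impose $y'_b=\lambda'$ on the new point $(y',\lambda')$, where $\lambda'=\lambda$ in the robust problem. Every other site satisfies $|\nu_b-V_b(y)|\le\Gamma\delta$.

Consider the second-order expansion of $\Phi$ at the current point. Up to a constant, its linear part is
$$\Big(\alpha-\sum_bV_b(y)\Big)\lambda'-\sum_b\big(\nu_b-V_b(y)\big)(\lambda'-y'_b),$$
with the first term omitted in the robust problem. The terms of the constrained sites vanish, and the remaining coefficients are at most $n\Gamma\delta$ in absolute value. By (1), the quadratic part is a sum of concave functions of single variables and of differences.

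Restrict the variables to the grid $\lambda+(\delta/M)\mathbb Z$, within distance $2\delta$ of the current point. Write the expansion in integer variables and divide it by $\delta^2$. Apart from the constant term, its coefficients are at most $W^{O(1)}$. Round them to multiples of $M^{-3}$, and maximize subject to the constraints with the cut subroutine.

Rounding the optimum to the grid preserves all the constraints, and changes the expansion by at most $W^{O(1)}\delta^2/M$. By (S1), the expansion differs from $\Phi$ by at most $W^{O(1)}\delta^{5/2}$ in this region. So the new point satisfies
$$\Phi^*-\Phi\le W^{O(1)}\delta^2\big(\sqrt\delta+1/M\big).$$
For $C_2$ and $M=W^{O(1)}$ large enough, (7) shows that its error is at most $\delta/2$. After $O(L)$ rounds, evaluating $\Phi$ proves (b). ∎

## 7 Conclusion

On regular instances, complete OT needs only $O(\log L)$ Newton steps. Robust and partial OT need depth polynomial in $L$ in the arithmetic model. In three dimensions they need Boolean depth nearly linear in $L$, unless general circuits can be sped up. Our hard instances have at least $L^{\Omega(1)}$ sites, so they do not rule out a sequential bound such as $n^{O(d)}\log L$ for the uniform source.

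Two questions remain open. Does the nearly linear relation of Theorem 1.2 hold in the plane? Can the exponent $1/2$ in Theorem 1.1 be raised unconditionally?

## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Efficient algorithms for robust and partial semi-discrete optimal transport. NeurIPS, 2025.

[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. SODA, 2024.

[3] P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. A combinatorial algorithm for the semi-discrete optimal transport problem. NeurIPS, 2024.

[4] R. K. Ahuja, D. S. Hochbaum, J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. Algorithmica, 2004.

[5] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

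[6] R. Bowen. ω-limit sets for Axiom A diffeomorphisms. J. Differential Equations, 1975.

[7] A. Condon. A theory of strict P-completeness. Computational Complexity, 1994.

[8] L. Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput., 1976.

[9] L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theoret. Comput. Sci., 1982.

[10] R. M. Karp, E. Upfal, A. Wigderson. Constructing a perfect matching is in random NC. Combinatorica, 1986.

[11] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. J. Eur. Math. Soc., 2019.

[12] B. Lévy. Partial optimal transport for a constant-volume Lagrangian mesh with free boundaries. J. Comput. Phys., 2022.

[13] P. Montealegre, M. Ríos-Wilson. The two-dimensional majority rule is P-complete. arXiv:2610.04311, 2026.

[14] K. Mulmuley. Lower bounds in a parallel model without bit operations. SIAM J. Comput., 1999.

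[15] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. Mathematika, 1993.

[16] R. L. Rivest, A. Shamir, D. A. Wagner. Time-lock puzzles and timed-release crypto. MIT technical report, 1996.

[17] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. Math. Program., 2023.

[18] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
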